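# A Short Convergence Proof for Performative Reinforcement Learning in Gradually Shifting Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed reinforcement learning policy can change its environment, and the change may unfold over many rounds. Rank, Triantafyllou, Mandal and Radanovic (2024) proposed *Mixed Delayed Repeated Retraining* (MDRR) for this setting. Their main theorem says that it approaches a stable occupancy measure from finitely many samples. We give a short, self-contained proof, which takes the optimal value function of the linearized reward as the Lagrange multiplier. We keep their number of deployments and need no more regularization, retrainings or samples. One correction is unavoidable: the printed theorem fails when the regularization factor $\lambda$ is large. We prove it for $\lambda\le 3\sqrt{|S|}$ and show that the constant $3$ cannot be raised. A more general version, with a larger set of multipliers, allows larger $\lambda$.

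## 1 Introduction

A learned model often alters the data on which it is later retrained (Perdomo et al., 2020). In reinforcement learning (RL), the deployed policy may alter both rewards and transitions. Mandal et al. (2023) studied this effect by repeatedly solving a regularized problem over occupancy measures. Rank et al. (2024) let the environment depend on its own past as well. Their algorithm MDRR deploys one policy for $k$ rounds and then retrains on samples from all of those rounds.

Their main result is the convergence theorem for MDRR (their Theorem 5, detailed in their Theorem 12). Its proof uses six lemmas of their own and several from Mandal et al. (2023). These cover the curvature and smoothness of a dual objective, the passage from dual to primal solutions, and two covering nets.

That proof also uses the bound $\|h\|_2\le 3|S|/(1-\gamma)^2$ on the optimal multiplier for every $\lambda$. This bound cannot hold, since with zero rewards the multiplier is proportional to $\lambda$. The error reaches the statement, so any proof must add a hypothesis.

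**Table 1: Overview of the results for MDRR.** Here $N=\ln\frac{2}{(1-\gamma)\delta}$ and $\psi=\delta^{-4}\lambda^{-2}(1-\gamma)^{-6}$.

| | Rank et al., Theorem 5 | Theorem 2 below |
|---|---|---|
| lower threshold for $\lambda$ | $O\Big(\frac{\iota(\lvert S\rvert+\gamma\lvert S\rvert^{5/2})}{(1-\epsilon)(1-\gamma)^4}\Big)$ | $\frac{96\,\iota\lvert S\rvert}{(1-\epsilon)(1-\gamma)^3}$ |
| upper threshold for $\lambda$ | none (refuted by Proposition 2) | $3\sqrt{\lvert S\rvert}$ |
| deployments per retraining | (5) | (5) |
| retrainings | $1+N/\ln\frac{4}{3+\epsilon}$ | $N/\ln\frac43$ |
| samples per retraining | $\tilde O\big(\psi\lvert A\rvert\lvert S\rvert^3(B+\sqrt{\lvert A\rvert})^2\ln\frac{i+1}{p}\big)$ | $O\big(\psi B^2\lvert S\rvert^2(\lvert S\rvert\lvert A\rvert+\ln\frac{i+1}{p})\big)$ |

**Contributions.**

- *Proof.* The whole argument is three short lemmas and one induction (Appendix A). One saddle inequality controls both the sensitivity of the optimizer and the sampling error. There is no dual objective and no net. The only imported results are textbook dynamic programming, Banach's fixed point theorem and McDiarmid's inequality.
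- *Other algorithms.* The same lemmas handle plain and delayed retraining in a few lines.
- *Limits.* We show that the added hypothesis cannot be dropped.

### 1.1 Related Work

**Performative Prediction.** Comparing two optimizers by adding their optimality conditions is the method of Perdomo et al. (2020). Delayed retraining, and the contraction argument for an environment with memory, are due to Brown et al. (2022).

**Performative RL.** The closest work is Rank et al. (2024), from which we take the model and algorithms. We know of no other proof of their MDRR theorem. Mandal and Radanovic (2024) treat linear MDPs without memory by a different dual argument. They already assume a bound on the transition sensitivity that does not involve $\lambda$. Mandal (2026) studies stable mixtures of policies, a different solution concept.

**Reinforcement Learning.** Using the gradient of a concave objective as a reward is standard for convex MDPs (Hazan et al., 2019; Zahavy et al., 2021). The comparison of empirical and exact saddle points in Lemma 3 follows Zhan et al. (2022), whose multiplier bound does grow with the regularization. What we add is the Bellman perturbation argument of Lemma 2 and the control of the drift within a block in Theorem 3.

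## 2 Preliminaries

**Markov Decision Processes.** Fix finite sets $S$ and $A$, a discount $\gamma\in(0,1)$ and an initial distribution $\rho$. An *environment* $M=(P,r)$ consists of a transition kernel and a reward $r\in[0,1]^{S\times A}$. We put $\|M\|=\|P\|_2+\|r\|_2$, where $\|\cdot\|_2$ is always the entrywise Euclidean norm. The environments form a compact convex set, whose diameter $\Delta$ is at least $1$.

We regard $h\in\mathbb R^S$ also as a function of $(s,a)$, and write $(Ph)(s,a)=\sum_{s'}P(s,a,s')h(s')$. The occupancy measures of $P$ form the set
$$\mathcal C(P)=\{d\ge0:\ \langle d,h-\gamma Ph\rangle=\langle\rho,h\rangle\text{ for all }h\in\mathbb R^S\}.$$
They satisfy $\|d\|_2\le\|d\|_1=1/(1-\gamma)$. Any $d\ge 0$ defines a policy $\pi^d(a|s)\propto d(s,a)$, which is uniform at states of zero mass.

**Solution Concept.** For $\lambda>0$, the regularized optimizer and its Lagrangian are
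$$\mathrm{GD}(M)=\arg\max_{d\in\mathcal C(P)}\ \langle d,r\rangle-\tfrac\lambda2\|d\|_2^2,$$
$$\mathcal L_M(d,h)=-\tfrac\lambda2\|d\|_2^2+\langle\rho,h\rangle+\langle d,r+\gamma Ph-h\rangle .$$
Deploying $\pi^d$ turns $M$ into $\mathcal T(d,M)=(\mathcal P(d,P,r),\mathcal R(d,P,r))$. Let $M_d$ be the fixed point of $\mathcal T(d,\cdot)$, which exists and is unique under Assumption 1. An occupancy measure $d_S$ is *stable* if $d_S=\mathrm{GD}(M_{d_S})$.

**Sensitivity Assumption.** Each of our three assumptions follows from the one with the same number in Rank et al. (2024). As there, $d$ and $d'$ range over occupancy measures and the iterates of the algorithm.

**Assumption 1.** For some $\iota>0$ and $\epsilon\in(0,1)$,
$$\|\mathcal T(d,M)-\mathcal T(d',M')\|\le\iota\|d-d'\|_2+\epsilon\|M-M'\|.$$

**Assumption 2.** $\mathcal P$ is $\frac12$-Lipschitz in $P$, and $\mathcal R$ is $\frac12$-Lipschitz in $r$.

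We write $\tau=\iota/(1-\epsilon)$ and $D=\sup_{d,M}\|\mathcal T(d,M)-M\|$.

**Sample Generation Model.** The learner starts from an occupancy measure $d_0$. *Block* $i\ge0$ consists of the rounds $t=ik+g$ with $1\le g\le k$, in which $M_t=\mathcal T(d_i,M_{t-1})$. Let $\bar d_t$ be the occupancy measure of $\pi^{d_i}$ under $P_t$. As in Rank et al., it is known to the learner.

Fix weights $w_g\ge0$ with sum $1$. Round $t=ik+g$ supplies a list $F_t$ of $w_gU_i$ independent samples $(s,a,r,s')$, where $(s,a)\sim(1-\gamma)\bar d_t$, $r=r_t(s,a)$ and $s'\sim P_t(s,a,\cdot)$. The learner forms
$$\hat{\mathcal L}_i(d,h)=-\tfrac\lambda2\|d\|_2^2+\langle\rho,h\rangle+\frac1{U_i}\sum_{t=ik+1}^{ik+k}\ \sum_{(s,a,r,s')\in F_t}\frac{d(s,a)}{\bar d_t(s,a)}\cdot\frac{r+\gamma h(s')-h(s)}{1-\gamma}$$
and updates to
$$d_{i+1}=\arg\max_{d\in\mathcal D_i}\ \min_{h\in\mathcal H}\ \hat{\mathcal L}_i(d,h).\tag{1}$$
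Here $\mathcal D_i=\{d:0\le d\le B\bar d_{ik+g}\text{ whenever }w_g>0\}$ and $\mathcal H=\{h:\|h\|_2\le H\}$. The pseudocode of Rank et al. leaves the domains implicit. Their proof and implementation use these two, with $H=H_0:=3|S|/(1-\gamma)^2$.

**Assumption 3 (overlap).** $\mathrm{GD}(M_{ik+k})\in\mathcal D_i$ in every block $i$.

This is a property of the run. Our probability statements mean that, outside an event of probability $p$, every run with this property satisfies the conclusion.

**Parameters.** Throughout, $\delta>0$ and $p\in(0,1)$. The general results require
$$H\ge\frac{\sqrt{|S|}\max\{1,\lambda\}}{(1-\gamma)^2}.\tag{2}$$
For $H=H_0$, this says exactly that $\lambda\le3\sqrt{|S|}$. We put
$$L=\max\Big\{1,\ \frac{4\max\{1,\gamma H\}}{\lambda(1-\gamma)}\Big\},\qquad q=L\tau.\tag{3}$$
For a parameter $\sigma>0$, the sample size condition is
$$U_i\ge\frac{144B^2(1+H^2)}{(\sigma\delta)^4\lambda^2(1-\gamma)^2}\big(|S||A|+\ell_i\big),\qquad \ell_i=\ln\frac{2(i+1)^2}{p}.\tag{4}$$

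## 3 Repeated Retraining (RR) and Delayed Repeated Retraining (DRR)

DRR is the case $w_k=1$, and RR is DRR with $k=1$. In the *exact* setting, (1) is replaced by $d_{i+1}=\mathrm{GD}(M_{ik+k})$.

**Theorem 1** (proof in Appendix B). *Suppose that Assumption 1 and (2) hold and that $q\le\frac12$. Then the stable occupancy measure $d_S$ is unique, and for any $k\ge1$ exact DRR satisfies*
$$\|d_i-d_S\|_2\le\delta\quad\text{for all positive } i\ge1+\frac{\ln(2L\Delta/\delta)}{\ln\big(2/(1+\epsilon^k)\big)}.$$
*With finite samples, the same holds with probability at least $1-p$ under Assumption 3 and (4) with $\sigma=\frac14$.*

The quantity $q$ does not tend to zero as $\lambda$ grows. Indeed, regularization alone cannot force convergence.

**Proposition 1** (proof in Appendix C.1). *For each $\gamma\ge\frac45$, there is a response model satisfying Assumption 1, with $\iota=6(1-\gamma)/\gamma$ and any $\epsilon$, on which exact RR and DRR oscillate forever from a suitable start, for every $\lambda>0$.*

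For $\gamma=0.99$ and $\epsilon=\frac12$, this contradicts Theorems 1 and 3 of Rank et al. (2024) and Theorem 1 of Mandal et al. (2023) as stated.

## 4 Mixed Delayed Repeated Retraining (MDRR)

MDRR uses the weights $w_g=\frac{(v-1)v^{g-1}}{v^k-1}$, where $v>1/\epsilon$.

**Theorem 2** (general version and proof in Appendix A). *There is an absolute constant $C$ for which the following holds. Suppose Assumptions 1–3 hold, and run MDRR with $H=H_0$ and*
$$k\ge\frac{\ln\frac{\epsilon(v-1)}{v\epsilon-1}+\ln\frac{5(1-\epsilon)D}{\iota\delta}}{\ln(1/\epsilon)}.\tag{5}$$
*Suppose also that*
$$\frac{96\,\iota|S|}{(1-\epsilon)(1-\gamma)^3}\le\lambda\le3\sqrt{|S|},\qquad U_i\ge\frac{C\,B^2|S|^2}{\delta^4\lambda^2(1-\gamma)^6}\Big(|S||A|+\ln\frac{i+1}p\Big).$$
*Then there is a unique stable occupancy measure $d_S$, and with probability at least $1-p$,*
$$\|d_i-d_S\|_2\le\delta\quad\text{for all } i\ge\frac{\ln\frac{2}{(1-\gamma)\delta}}{\ln(4/3)}.$$

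The only added hypothesis is $\lambda\le3\sqrt{|S|}$. The next result, with $|A|=1$ and $\gamma\to1$, shows that no larger function of $|S|$ can replace this bound.

**Proposition 2** (proof in Appendix C.2). *Let $H=H_0$ and $\lambda>3|A|\sqrt{|S|}/\gamma^2$. There is a constant response model on which all iterates $d_1,d_2,\dots$ of (1) stay a fixed positive distance from $d_S$, whatever the samples. It satisfies Assumptions 1 and 2 for all $\iota$ and $\epsilon$. For $|A|=1$, it satisfies overlap from every starting point.*

The restriction does not affect the approximation guarantee of Rank et al. The proof of their Theorem 7 bounds the loss from regularization by $\lambda/(2(1-\gamma)^2)$. This exceeds the largest possible return once $\lambda>2(1-\gamma)$.

The interval for $\lambda$ is nonempty only when $\tau$ is small. Proposition 1 shows that some such condition is needed even with exact data. We do not claim that our threshold for $\tau$ is optimal.

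Rank et al. ask for overlap for every deployed $d$. We ask for it only along the run, because the uniform version is too strong. Let $\phi$ be the constant in their Theorem 12. We use only that
$$\phi\ge\frac{3\sqrt6\,|S|}{(1-\gamma)^2}+\frac{18\sqrt7\,\gamma|S|^{5/2}}{(1-\gamma)^4}.\tag{6}$$

**Proposition 3** (proof in Appendix C.3). *Let $|A|\ge2$ and let Assumption 1 hold. If overlap holds for every deployed occupancy measure and every initial environment, then $\lambda\le\phi\tau$.*

Their theorem assumes $\lambda>\phi\tau$. With uniform overlap it is therefore vacuously true for $|A|\ge2$, and false for $|A|=1$ unless $\lambda$ is bounded above.

## 5 Conclusion

Once the multiplier is chosen to be a value function, the convergence of MDRR follows from one saddle inequality, Bellman contraction and one concentration bound. The same choice shows that the multiplier grows with $\lambda$, which is why regularization cannot offset a strong dependence of the transitions on the policy. The exact threshold for that dependence remains open.

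# Appendix

## A Proof for MDRR (Theorem 2)

### A.1 Preparations for the Proof

We assume (2) throughout and use two standard facts.

*Dynamic programming* (Puterman, 1994, Chapter 6). For any reward $f\in\mathbb R^{S\times A}$, the Bellman operator $h\mapsto\max_a(f+\gamma Ph)(\cdot,a)$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point $h$, the optimal value function, satisfies $\|h\|_\infty\le\|f\|_\infty/(1-\gamma)$ and $\langle\rho,h\rangle=\max_{d\in\mathcal C(P)}\langle d,f\rangle$.

*Bounded differences* (McDiarmid, 1989). Let $Z$ be a function of $U$ independent variables that changes by at most $c$ when one of them changes. Then $Z\le\mathbb EZ+c\sqrt{U\ell/2}$ with probability at least $1-e^{-\ell}$.

The *pair* of $M=(P,r)$ is $(d,h)$, where $d=\mathrm{GD}(M)$ and $h$ is the optimal value function for the kernel $P$ and the reward $r-\lambda d$.

**Lemma 1 (saddle inequality).** *The pair $(d,h)$ of $M$ has $h\in\mathcal H$. For all $d'\ge0$ and $h'\in\mathbb R^S$,*
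$$\tfrac\lambda2\|d'-d\|_2^2\le\mathcal L_M(d,h')-\mathcal L_M(d',h).$$

*Proof.* We have $\|r-\lambda d\|_\infty\le\max\{1,\lambda\}/(1-\gamma)$, so $h\in\mathcal H$ by (2). By first-order optimality, $d$ maximizes $\langle\cdot,r-\lambda d\rangle$ over $\mathcal C(P)$. Hence $\langle d,r-\lambda d\rangle=\langle\rho,h\rangle$, and
$$\mathcal L_M(d,h')=\langle d,r\rangle-\tfrac\lambda2\|d\|_2^2=\langle\rho,h\rangle+\tfrac\lambda2\|d\|_2^2 .$$
The Bellman equation gives $r+\gamma Ph-h\le\lambda d$, so
$$\mathcal L_M(d',h)\le\langle\rho,h\rangle+\lambda\langle d',d\rangle-\tfrac\lambda2\|d'\|_2^2 .$$
Subtract the second display from the first. ∎

**Lemma 2 (sensitivity).** *For any two environments,*
$$\lambda\|\mathrm{GD}(M)-\mathrm{GD}(M')\|_2\le\|r-r'\|_2+3\gamma H\|P-P'\|_2 .$$
*In particular, $\mathrm{GD}$ is $L$-Lipschitz.*

*Proof.* Let $(d,h)$ and $(d',h')$ be the two pairs, and put
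$$x=\lambda\|d'-d\|_2,\qquad u=r'-r+\gamma(P'-P)h,\qquad b=\gamma H\|P'-P\|_2 .$$
Adding the saddle inequalities of $M$ and $M'$ gives
$$\begin{aligned}\lambda\|d'-d\|_2^2&\le(\mathcal L_{M'}-\mathcal L_M)(d',h)-(\mathcal L_{M'}-\mathcal L_M)(d,h')\\&=\langle d'-d,u\rangle+\gamma\langle d,(P'-P)(h-h')\rangle .\end{aligned}$$
The Bellman operator with fixed point $h'$ moves $h$ by at most $\|u-\lambda(d'-d)\|_\infty\le\|u\|_2+x$. Therefore $\|h-h'\|_2\le\sqrt{|S|}\,(\|u\|_2+x)/(1-\gamma)$.

Multiply the last display by $\lambda$, and use $\|d\|_2\le1/(1-\gamma)$ and (2). This yields
$$x^2\le x\|u\|_2+b(\|u\|_2+x).$$
If $x>\|u\|_2$, the right side is at most $x(\|u\|_2+2b)$. So in every case $x\le\|u\|_2+2b\le\|r'-r\|_2+3b$. ∎

Let $\bar M_i=\sum_gw_gM_{ik+g}$ be the average environment of block $i$.

**Lemma 3 (one retraining).** *Assume (4). With probability at least $1-p$, for every $i$ and every environment $M'$ with $\mathrm{GD}(M')\in\mathcal D_i$,*
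$$\|d_{i+1}-\mathrm{GD}(\bar M_i)\|_2^2\le(\sigma\delta)^2+L\|\bar M_i-M'\|.$$

*Proof.* Condition on the blocks before $i$. This fixes the environments of block $i$, and its samples are independent. Write $M=\bar M_i$. On $\mathcal D_i\times\mathcal H$ we have $\mathbb E\hat{\mathcal L}_i=\mathcal L_M$. Let $Z$ be the maximum of $|\hat{\mathcal L}_i-\mathcal L_M|$ on this set.

We first bound $Z$. Each $d\in\mathcal D_i$ is an entrywise product $mf$, where $m=B\min_{g:w_g>0}\bar d_{ik+g}$ and $f\in[0,1]^{S\times A}$. With $e$ denoting unit vectors, a sample from round $t$ contributes $f^\top X\,(1,h)/U_i$ to $\hat{\mathcal L}_i$, where
$$X=\frac{m(s,a)}{(1-\gamma)\bar d_t(s,a)}\;e_{(s,a)}\,(r,\ \gamma e_{s'}-e_s)^\top,\qquad\|X\|_2\le\frac{\sqrt3B}{1-\gamma}.$$
By Cauchy–Schwarz,
$$Z\le\sqrt{|S||A|(1+H^2)}\ \Big\|\frac1{U_i}\sum(X-\mathbb EX)\Big\|_2 .$$
Variances add, so $\mathbb EZ\le K\sqrt{|S||A|/U_i}$ with $K=B\sqrt{3(1+H^2)}/(1-\gamma)$. Since $X$ has at most one nonzero row, each contribution has absolute value at most $K/U_i$. Bounded differences with $c=2K/U_i$, followed by (4), gives
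$$Z\le K\,\frac{\sqrt{|S||A|}+\sqrt{2\ell_i}}{\sqrt{U_i}}\le K\sqrt{\frac{3(|S||A|+\ell_i)}{U_i}}\le\frac\lambda4(\sigma\delta)^2$$
except with probability $e^{-\ell_i}$. These probabilities sum over $i$ to less than $p$.

Now let $(d,h)$ and $(d',h')$ be the pairs of $M$ and $M'$, and let $\tilde h$ minimize $\hat{\mathcal L}_i(d',\cdot)$ over $\mathcal H$. Put $\zeta=\frac{\lambda L}4\|M-M'\|$. By (3), $|\mathcal L_M-\mathcal L_{M'}|\le\zeta$ at any occupancy measure and any multiplier in $\mathcal H$. Hence
$$\begin{aligned}
\mathcal L_M(d,h')&\le\mathcal L_{M'}(d,h')+\zeta\\
&\le\mathcal L_{M'}(d',\tilde h)+\zeta&&\text{by Lemma 1 for }M'\\
&\le\hat{\mathcal L}_i(d',\tilde h)+2\zeta+Z&&\text{since }d'\in\mathcal D_i\\
&\le\hat{\mathcal L}_i(d_{i+1},h)+2\zeta+Z&&\text{by (1)}\\
&\le\mathcal L_M(d_{i+1},h)+2\zeta+2Z .
\end{aligned}$$
Lemma 1 for $M$ now gives $\|d_{i+1}-d\|_2^2\le4(Z+\zeta)/\lambda$, which proves the claim. ∎

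### A.2 Formal Statement and Proof

The general theorem allows any weights and any $\lambda>0$, and does not use Assumption 2. Put $\theta=\sum_gw_g\epsilon^g$.

**Theorem 3.** *Suppose that Assumptions 1 and 3 and conditions (2) and (4) hold, and that*
$$\theta\Delta\le\tau\delta,\qquad \sigma+4q\le\kappa<1 .$$
*Then there is a unique stable occupancy measure $d_S$. With probability at least $1-p$, for all $i\ge0$,*
$$\|d_i-d_S\|_2\le R_i:=\max\big\{\delta,\ \kappa^i\max\{1,\|d_0-d_S\|_2\}\big\}.$$

(If $w_gU_i$ is not an integer, round down for $g<k$ and give the remainder to the last round. This can only lower $\theta$.)

*Derivation of Theorem 2.* The bounds on $\lambda$ give (2) and $L\le12|S|/(\lambda(1-\gamma)^3)$, so $q\le\frac18$. Take $\sigma=\frac14$ and $\kappa=\frac34$. Then (4) holds for a large enough $C$, and $\max\{1,\|d_0-d_S\|_2\}\le2/(1-\gamma)$. Summing a geometric series and using (5),
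$$\theta=\frac{\epsilon(v-1)}{v\epsilon-1}\cdot\frac{(v\epsilon)^k-1}{v^k-1}\le\frac{\epsilon(v-1)}{v\epsilon-1}\,\epsilon^k\le\frac{\tau\delta}{5D}.$$

It remains to check that $\Delta\le4D$. For any $d$ and any reward $\tilde r$, Assumption 2 and the triangle inequality give
$$\tfrac12\|P-P'\|_2\le\|\mathcal P(d,P,\tilde r)-P\|_2+\|\mathcal P(d,P',\tilde r)-P'\|_2 .$$
Add this for $\tilde r=r$ and $\tilde r=r'$, together with the two analogous inequalities for $\mathcal R$. The left sides sum to $\|M-M'\|$. The right sides sum to the total displacement of $(P,r),(P,r'),(P',r),(P',r')$ under $\mathcal T(d,\cdot)$, which is at most $4D$. ∎

*Proof of Theorem 3.* By Lemma 2, the map $M\mapsto\mathcal T(\mathrm{GD}(M),M)$ has Lipschitz constant $\iota L+\epsilon=(1-\epsilon)q+\epsilon<1$. Its unique fixed point $M_S$ gives the unique stable measure $d_S=\mathrm{GD}(M_S)$. Put $x_i=\|d_i-d_S\|_2$. Iterating Assumption 1 gives
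$$\|M_{ik+g}-M_S\|\le\epsilon^g\|M_{ik}-M_S\|+(1-\epsilon^g)\tau x_i\qquad(0\le g\le k).\tag{7}$$

We work on the event of Lemma 3 and argue by induction. Clearly $x_0\le R_0$, and $\kappa R_j\le R_{j+1}\le R_j$ for all $j$. Suppose that $x_j\le R_j$ for all $j\le i$. Since $\epsilon^k\Delta\le\theta\Delta\le\tau\delta\le\tau R_j$, (7) implies
$$\|\bar M_j-M_S\|\le2\tau R_j,\qquad\|M_{jk+k}-M_S\|\le2\tau R_j\qquad(j\le i).\tag{8}$$

The set $\{M_{ik},\dots,M_{ik+k}\}$ has diameter at most $\Delta R_i$. For $i=0$, this holds because $R_0\ge1$. For $i\ge1$, (7) and (8) place the set within $2\tau R_{i-1}$ of $M_S$. Since $\tau\le q$, its diameter is then at most $\kappa R_{i-1}\le R_i\le\Delta R_i$.

Applying the contraction $\mathcal T(d_i,\cdot)$ a total of $g$ times gives
$$\|M_{ik+g}-M_{ik+k}\|\le\epsilon^g\|M_{ik}-M_{ik+k-g}\|\le\epsilon^g\Delta R_i .$$
Averaging over $g$, we obtain $\|\bar M_i-M_{ik+k}\|\le\theta\Delta R_i\le\tau\delta R_i$.

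By Assumption 3, Lemma 3 applies with $M'=M_{ik+k}$. Together with Lemma 2 and (8), it yields
$$x_{i+1}\le2qR_i+\sqrt{(\sigma\delta)^2+q\delta R_i}.$$
Put $y=4q/\kappa\in[0,1]$. Then $\sigma\le1-y$, $qR_i\le yR_{i+1}/4$ and $\delta\le R_{i+1}$. Therefore
$$\frac{x_{i+1}}{R_{i+1}}\le\frac y2+\sqrt{(1-y)^2+\frac y4}\le1,$$
because $(1-\frac y2)^2-(1-y)^2-\frac y4=\frac34y(1-y)\ge0$. ∎

## B Proof for RR and DRR (Theorem 1)

The existence and uniqueness of $d_S$, and inequality (7), used only $q<1$. Put $z_i=L\|M_{ik}-M_S\|$. For $i\ge1$ we have $x_i\le z_i+\delta/4$. In the exact setting this follows from Lemma 2. With samples, we also use Lemma 3 with $M'=\bar M_{i-1}=M_{ik}$.

Substituting into (7) with $g=k$ and $q\le\frac12$ gives
$$z_{i+1}-\tfrac\delta4\le\tfrac{1+\epsilon^k}2\big(z_i-\tfrac\delta4\big).$$
Since $z_1\le L\Delta$, we conclude that $x_i\le\frac\delta2+\big(\frac{1+\epsilon^k}2\big)^{i-1}L\Delta$. ∎

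## C Additional Theoretical Results

Nothing in this appendix is needed for Theorems 1–3.

### C.1 Oscillation for Every Regularization (Proposition 1)

Let $G=\gamma/(1-\gamma)\ge4$. Take an initial state $s_0$, absorbing states $s_+$ and $s_-$, actions $a=\pm1$, and zero rewards. Call $u=\pi(1|s_0)-\pi(-1|s_0)$ the *bias* of a policy. Deploying a policy of bias $u$ sets
$$P(s_0,a,s_\pm)=\tfrac12\big(1\pm(a+3u)/G\big).$$

Biases $u$ and $u'$ give kernels at distance $3|u-u'|/G$. Every occupancy measure has mass at least $1$ at $s_0$. On the convex set of such $d\ge0$, the bias of $\pi^d$ has gradient of norm at most $2$. So Assumption 1 holds with $\iota=6/G$.

Since $r=0$, retraining minimizes $\|d\|_2^2$ whatever $\lambda$ is. The minimizer splits the mass at each absorbing state equally between the two actions. If its bias is $u'$, then
$$\|d\|_2^2=\frac{1+u'^2}2+\frac{G^2+(u'+3u)^2}4,$$
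which is least at $u'=-u$. Starting from $u=1$, the bias alternates between $1$ and $-1$. ∎

### C.2 Failure for Large Regularization (Proposition 2)

Let $\rho$ be uniform, let $r=0$, and let all transitions lead to one state. That state has mass at least $\gamma/(1-\gamma)$, so
$$\|d_S\|_2^2\ge\frac{\gamma^2}{|A|(1-\gamma)^2}.$$

The function $\Psi(d)=\min_{h\in\mathcal H}\hat{\mathcal L}_i(d,h)$ is $\lambda$-strongly concave, and $\Psi(0)=-H_0/\sqrt{|S|}$. Taking $h=0$, and then using that $d_{i+1}$ maximizes $\Psi$ over $\mathcal D_i$, we get
$$-\tfrac\lambda2\|d_{i+1}\|_2^2\ge\Psi(d_{i+1})\ge\Psi(0)+\tfrac\lambda2\|d_{i+1}\|_2^2 .$$
Thus $\|d_{i+1}\|_2^2\le3\sqrt{|S|}/(\lambda(1-\gamma)^2)$, which is strictly below the lower bound on $\|d_S\|_2^2$.

If $|A|=1$, every occupancy measure has entries in $[1/|S|,\,1/(1-\gamma)]$. Overlap then always holds with $B=|S|/(1-\gamma)$. ∎

Letting $\iota=\epsilon\to1$ moves the value of $\lambda$ prescribed by Rank et al. into this range.

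### C.3 Uniform Overlap (Proposition 3)

Assumption 1 gives $\|M_d-M_{d'}\|\le\tau\|d-d'\|_2$. By Lemma 2, $\Phi(d)=\mathrm{GD}(M_d)$ is therefore continuous.

Let $K_a$ be the compact set of occupancy measures, over all kernels, that are supported on $S\times\{a\}$. If $d\in K_a$ gives mass to every state, then $\pi^d$ always plays $a$. Overlap from the initial environment $M_d$ then forces $\Phi(d)\in K_a$. Such $d$ are dense in $K_a$, as one sees by mixing the kernel with the uniform one. Hence $\Phi(K_a)\subseteq K_a$.

Take $M$ with $d=\mathrm{GD}(M)\in K_a$, and let $d'\in\mathcal C(P)$ always play another action. First-order optimality gives
$$0\le\langle d',r-\lambda d\rangle\le\langle d,r-\lambda d\rangle\le\frac1{1-\gamma}-\frac{\lambda}{|S|(1-\gamma)^2}.$$
So $\lambda\le|S|$, and Lemma 2 applies with $H=|S|^{3/2}/(1-\gamma)^2$. By (6), $\Phi$ is $(\phi\tau/\lambda)$-Lipschitz. If $\lambda>\phi\tau$, then $\Phi$ would be a contraction with a fixed point in each of the disjoint sets $K_a$, which is impossible. ∎

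### C.4 The Detailed Version of the MDRR Theorem

Theorem 12 of Rank et al. drops Assumption 2 and has a free parameter $\eta$. Its convergence rate is
$$\kappa=\sigma+\frac{1.2\,\phi\tau}\lambda,\qquad\text{where}\quad\lambda(\sigma\delta)^2=\frac{38|S|^{3/2}(B+\sqrt{|A|})\,\eta}{(1-\gamma)^3}.$$
Let $H=H_0$, $\lambda\le3\sqrt{|S|}$, $|S|\ge2$, $\delta\le2/(1-\gamma)$ and $\kappa<1$. Theorem 3 then gives this rate with the same constants, after one correction to $k$.

- *Rate.* By (3) and (6), $\lambda L\le0.3\phi$. Hence $\sigma+4q\le\kappa$.
- *Samples.* Since $1+H_0^2\le10|S|^2/(1-\gamma)^4$ and $1440\le38^2$, condition (4) holds once $U_i\ge\eta^{-2}(|A|+\ell_i/|S|)$. Their condition on $\lambda$ forces $\eta\le\frac12$. Their sample bound, read with $i=1$ in block $0$, is then at least this large.
- *Deployments.* Without Assumption 2, the factor $1-\epsilon$ must be deleted from (5), because the proof of their Lemma 9 loses such a factor. Then $\theta\le\iota\delta/(5D)$. Together with $\Delta\le2D+\epsilon\Delta$, this gives $\theta\Delta\le\tau\delta$.

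This correction is also necessary. Take one action, uniform $\rho$, and $\mathcal T(d,M)=\epsilon M+(1-\epsilon)M_\infty$, with $\|\mathrm{GD}(M_0)-\mathrm{GD}(M_\infty)\|_2>2\delta$. Let $\epsilon\to1$ with $\tau$ and the other parameters fixed. Then $D\to0$, so (5) allows $k=1$, and their number of retrainings stays bounded. Over that many rounds the environment moves by an amount tending to $0$. With enough samples, Lemmas 2 and 3 keep the iterates near $\mathrm{GD}(M_0)$, more than $\delta$ from $d_S$.

Finally, their Theorem 12 counts retrainings from $\|d_1-d_S\|_2$, whereas Theorem 3 counts from $\max\{1,\|d_0-d_S\|_2\}$. We recover this detail only under the overlap condition that their proof uses tacitly, namely $\mathrm{GD}(\bar M_i)\in\mathcal D_i$. In that case Lemma 3 with $M'=\bar M_i$, Lemma 2 and (7) give directly
$$x_{i+1}\le\sigma\delta+q(\delta+x_i)\le\kappa\max\{\delta,x_i\},$$
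so that $x_i\le\max\{\delta,\kappa^{i-1}x_1\}$ for all $i\ge1$.
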